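# Optimal Online Auctions for Two Digital Goods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum and Hartline showed that an online auction for one digital good can earn $(1-\epsilon)\mathrm{OPT}-O(\frac h\epsilon\log\frac1\epsilon)$, where OPT is the profit of the best single price and $h$ is the highest bid. We prove the same bound when two goods are for sale and OPT is the profit of the best truthful single-bidder mechanism, which may offer any number of lotteries. The auction needs to know neither $h$ nor the number of bidders. We also show that for two goods this additive loss is optimal up to a constant factor, even among offline auctions. In particular, the minimax regret for $n$ bidders with bounded values is $\Theta(\sqrt{n\log n})$. The main step is a theorem saying that a convex function of two variables is nearly quadratic at most places and scales. Our auction comes from a minimax argument, and we do not bound its running time.

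## 1 Introduction

In the *online auction* problem of Bar-Yossef, Hildrum, and Wu [6], a seller with unlimited supply must settle with each bidder before seeing the next. We study this problem with two goods. A bidder has private values $v\in\mathbb R_{\ge0}^2$. If she receives the goods with probabilities $x\in[0,1]^2$ and pays $p$, her utility is $x\cdot v-p$. The sequence of values is arbitrary.

With one good, a truthful auction offers each bidder a price that does not depend on her bid. With two goods it offers a *menu*: a compact set $M$ of options $(x,p)$, with $p\ge0$, that contains $(0,0)$. The bidder gets her favorite option, with ties going to the higher price. Let $r_M(v)$ be her payment.

**Definition 1. (Online Auction)** *For each bidder $t$, an* online auction

1. *computes a menu $M_t$ from the earlier bids $v_1,\dots,v_{t-1}$, possibly at random;*
2. *gives bidder $t$ her favorite option in $M_t$ and collects $r_{M_t}(v_t)$.*

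Let $\mathrm{OPT}=\sup_M\sum_t r_M(v_t)$ and $h=\max_t\|v_t\|_1$. We seek profit at least $(1-\epsilon)\mathrm{OPT}-\gamma h$ on every input, with the *additive loss* $\gamma h$ as small as possible. For one good, OPT is the profit of the best single price. For two goods it is a far stronger benchmark: Hart and Nisan [15] show that item prices, bundle prices, and menus of any bounded size can all earn an arbitrarily small fraction of it.

For one good with values in $[1,h]$, Blum, Kumar, Rudra, and Wu [8] obtained additive loss $O(h\log\log h)$ for constant $\epsilon$. Blum and Hartline [7] obtained $O(\frac h\epsilon\log\frac1\epsilon)$ without knowledge of the range. Bubeck, Devanur, Huang, and Niazadeh [9] replaced $h$ by the optimal price, at the cost of a logarithmic factor that depends on the scale of the values.

For several goods, Balcan and Blum [4] compete with item prices. Dughmi, Han, and Nisan [12] round arbitrary menus to a finite family. The work closest to ours is that of Balcan and Beyhaghi [3], who run expert algorithms on such families. Their regret bounds depend on the number of bidders and on a known range of values.

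We show that for two goods the optimal additive loss is

$$\Theta\Big(\frac h\epsilon\log\frac1\epsilon\Big),$$

and that no foreknowledge is needed to achieve it (Theorems 6.1 and 7.1). The guarantee of [7] is the special case in which nobody values the second good, since a menu for one good can be simulated by a random price. Our lower bound uses both goods.

The payment rule of a menu is a partial derivative of a convex function of two variables. About $\log\frac1\epsilon$ scales matter, and such a function has equally much freedom at each of them. An argument that treats the scales separately therefore pays in full for each one. We show that no single convex function can use this freedom at many scales at once, however degenerate its curvature (Theorem 3.1).

Several of our tools are borrowed. Minimax duality and sequential symmetrization follow [1, 18]. Chaining has been applied to online auctions in [10, 14]. Discounting all prices to make a menu robust is an idea attributed to Nisan; see [5]. Our neighborhoods are projections of Macbeath regions [13], and we analyze them with Minty's parametrization [17] and Dorronsoro's inequality [11]. The lower bound adapts the multi-scale construction of Ajtai, Komlós, and Tusnády [2].

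Section 2 reviews the link between menus and convex functions and reduces the problem to one with a known prior. Section 3 proves the geometric theorem, and Section 4 turns it into a learning bound. Section 5 derives the auction for a known range, and Section 6 handles an unknown range. Section 7 proves the lower bound, and Section 8 lists open problems. Throughout, $\lesssim$, $\gtrsim$, $\approx$ and $O(\cdot)$ hide only absolute constants.

## 2 Menus, Convexity, and Priors

Write a nonzero bid as $v=(y,1-y)/s$, and set $z(v)=(y,-s)$ and $e=(0,1)$. Bids with $\frac12<\|v\|_1\le1$ are mapped into the square $\Omega=[0,1]\times[-2,-1]$. A menu defines a convex function on the plane,

$$U_M(z)=\max_{(x,p)\in M}\ \big(x_1z_1+x_2(1-z_1)+pz_2\big).$$

The maximizers at $z(v)$ are the favorite options of $v$. So if $p_M$ is the right derivative of $U_M$ in direction $e$, then $r_M(v)=p_M(z(v))$.

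Let $(1-\delta)M$ be the menu $M$ with all prices multiplied by $1-\delta$. The undiscounted price of the option that $v$ picks from it is

$$\pi_M(v,\delta)=\frac{r_{(1-\delta)M}(v)}{1-\delta}=p_M\big(z(v)+\delta s\,e\big).\tag{2.1}$$

This is nondecreasing in $\delta$. When $\|v\|_1\le1$ it is at least $p_M(z(v)+\delta e)$.

A *prior* is a finitely supported distribution on sequences $v_1,\dots,v_n$ with all $\|v_t\|_1\le1$. Let $\mathbf E_t$ denote expectation given $v_1,\dots,v_{t-1}$. A seller who knows the prior can earn $R_t=\sup_M\mathbf E_t\,r_M(v_t)$ from bidder $t$.

**Lemma 2.1.** *Suppose $\mathbf E\sum_tR_t\ge(1-\epsilon)\mathbf E\,\mathrm{OPT}-\gamma$ for every prior. Then a single online auction earns at least $(1-\epsilon)\mathrm{OPT}-\gamma$ on every input with $h\le1$.*

*Proof.* A truthful mechanism on $\{\|v\|_1\le1\}$ is a map $v\mapsto(x(v),p(v))\in[0,1]^3$ that satisfies the linear incentive and participation constraints. The closure of its range, with $(0,0)$ added, is a menu that earns at least as much. Consider auctions that assign a mechanism to each finite history. They form a convex set that is compact in the product topology. The profit on a fixed input is a continuous affine function on this set.

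Take finitely many inputs, padded with zero bids to a common length. For every distribution on them, the hypothesis gives an auction that meets the bound on average. By the minimax theorem, some auction meets it on each of them. By compactness, some auction meets it on all inputs. □

## 3 Convex Functions Are Mostly Quadratic

Let $\mathcal W$ be the class of functions $W(z)=V(z)+|z|^2$ on $\mathbb R^2$, where $V$ is convex, 3-Lipschitz, and everywhere differentiable in direction $e$. Fix $W\in\mathcal W$ and an integer $K$. Define

$$\Delta_z(w)=W(z+w)+W(z-w)-2W(z),\qquad N(z,\eta)=\{w:\Delta_z(w)\le\eta\}.$$

The set $N(z,\eta)$ is a symmetric convex body inside the disc of radius $\sqrt{\eta/2}$. To *normalize at $z$* means to subtract from $W$ a supporting affine function at $z$. After normalizing, $W\ge0$, $W(z)=0$, and $W\le\eta$ on $z+N(z,\eta)$.

**Lemma 3.1.** *Let $N=N(z,\eta)$.*

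*(a) If $\eta'\le\eta$, then $N(z,\eta')\subseteq N\subseteq(\eta/\eta')N(z,\eta')$.*

*(b) If $z'-z\in N/8$, then $N/4\subseteq N(z',\eta)\subseteq4N$.*

*Proof.* Part (a) holds because $\Delta_z$ is convex and vanishes at $0$. For (b), normalize at $z$. If $z'-z$ and $w$ lie in $N/2$, then $\Delta_{z'}(w)\le2\eta$. Hence $N/4\subseteq N(z',\eta)$. If moreover $z'-z\in N/8$, then $z-z'\in N(z',\eta)/2$, and we can exchange the roles of $z$ and $z'$. □

### 3.1 Cells and frames

Let $\rho>0$ be a small absolute constant, fixed in Section 4, and let $\eta_j=4^{-j}$.

**Definition 2. (Cells)** *For $j=0,\dots,K$, the* cells of level $j$ *are a maximal family of pairwise disjoint sets $Q=z_Q+\rho N_Q$, where $z_Q\in\Omega$ and $N_Q=N(z_Q,\eta_j)$.*

We write $\eta_Q=\eta_j$ and $Q^*=z_Q+N_Q/16$. The set $\lambda Q$ is the dilation of $Q$ about $z_Q$, and $\|\cdot\|_Q$ is the norm with unit ball $N_Q$. Applying Lemma 3.1 at a common point of two sets gives the following facts.

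* If $Q$ meets a cell $T$ and $\eta_Q\le\eta_T$, then $N_Q\subseteq16N_T$. Hence $Q\subseteq33T$.
* By the same argument and maximality, the sets $17Q$ of each level cover $\Omega$.
* If $Q^*$ meets $P^*$ and the levels differ by at most one, then $N_Q$ and $N_P$ agree up to a factor of 64. Cells of a level are disjoint, so comparing areas shows that each $Q$ has only $O(1)$ such $P$.

A *frame* is a positive definite matrix whose eigenvalues $\kappa\ge\kappa'\ge1$ are powers of 4, and whose top eigenvector makes an angle with the first axis that is a multiple of $\pi\sqrt{\kappa'/\kappa}$. There are $\sqrt{\kappa/\kappa'}$ frames with given eigenvalues.

Rounding the John ellipse of $N_Q$ assigns to each cell a frame $H_Q$, with eigenvalues $\kappa_Q\ge\kappa_Q'$, such that

$$A^{-1}E_Q\subseteq N_Q\subseteq AE_Q,\qquad E_Q=\{w:w^\top H_Qw\le\eta_Q\}.$$

Here $A\ge1$ is an absolute constant independent of $\rho$. In particular, $\mathrm{area}(Q)\approx\eta_Q/\sqrt{\kappa_Q\kappa'_Q}$.

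### 3.2 Regular cells

Since $W$ may have creases, we measure its distance from a quadratic after smoothing. For a given frame $H$, use linear coordinates in which $H$ is the identity, and form the Moreau envelope

$$W^\flat(\zeta)=\min_z\big(W(z)+\tfrac12|\zeta-z|^2\big).$$

This is a convex function with 1-Lipschitz gradient. Also $W(z)=\max_\zeta(W^\flat(\zeta)-\frac12|\zeta-z|^2)$, and the maximum is attained at $\zeta=z+x$ for any subgradient $x$ of $W$ at $z$.

For a cell $Q$ with frame $H$, fix a subgradient $x_Q$ at $z_Q$ and put $\zeta_Q=z_Q+x_Q$. Let $\beta_Q\eta_Q$ be the uniform distance from $W^\flat$ to the polynomials of degree at most two, on the disc of radius $R\sqrt{\eta_Q}$ about $\zeta_Q$. Call $Q$ *regular* if $\beta_Q\le\beta_0$. Otherwise call it *irregular* and reset $\beta_Q$ to 1, which increases $\beta_Q$ by at most a constant factor.

**Lemma 3.2.** *There are absolute constants $R$, $c_0>0$ and $0<\beta_0\le c_0/1000$ for which every regular cell has a quadratic $q_Q$ satisfying*

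$$|W-q_Q|\le\beta_Q\eta_Q\ \text{ on }z_Q+N_Q/2,\qquad w^\top(\nabla^2q_Q)w\ge c_0\eta_Q\|w\|_Q^2\ \text{ for all }w.$$

*Proof.* Subtracting an affine function from $W$ only translates $W^\flat$ and changes it by an affine function. After doing so and rescaling, we may assume that $\eta_Q=1$, $z_Q=x_Q=0$, and $W(0)=0$. Then $N_Q$ lies between the discs of radii $1/A$ and $A$, and $0\le W^\flat(\zeta)\le|\zeta|^2/2$.

Take $|\zeta|=4A$ and let $\tau=W^\flat(\zeta)+W^\flat(-\zeta)$. We claim that

$$1/(8A^2)\le\tau\le|\zeta|^2-5.\tag{3.1}$$

The upper bound follows from $W^\flat(\pm\zeta)\le1+\frac12(4A-1/A)^2$.

Suppose the lower bound fails, and let $z_\pm$ be the minimizers for $\pm\zeta$. Then $W(z_\pm)\le\tau$ and $|z_\pm\mp\zeta|\le1/(2A)$, so $W(-z_+-z_-)\le1$. Convexity gives $W(z_+/2)\le\tau/2$ and $W(-z_+/2)\le(\tau+1)/2$. Hence $z_+/2\in N_Q$, which contradicts $|z_+/2|>A$.

Let $q$ be the best quadratic approximation to $W^\flat$, and let $S$ be its Hessian. For $R\ge4A$ we have $|\zeta^\top S\zeta-\tau|\le4\beta_Q$. So if $\beta_0$ is small, (3.1) gives $cI\preceq S\preceq(1-c)I$, where $c>0$ depends only on $A$. Evaluating $q$ on the unit circle gives $|\nabla q(0)|\le1$.

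Define $q_Q(z)=\max_\zeta(q(\zeta)-\frac12|\zeta-z|^2)$. This is a quadratic with Hessian $S(I-S)^{-1}\succeq cI$, which gives the second claim. The maximum is attained at $(I-S)^{-1}(z+\nabla q(0))$. For $z\in N_Q/2$, the subgradients of $W$ have length at most $2A$. So if $R$ is large in terms of $A$, the maxima that give $W(z)$ and $q_Q(z)$ are both attained in the disc of radius $R$. Hence $|W(z)-q_Q(z)|\le\beta_Q$. Finally, decrease $\beta_0$ to at most $c_0/1000$. □

**Lemma 3.3.** *Let $T$ be a cell. The sum of $\eta_Q\beta_Q^2$, over the cells $Q$ that meet $T$ and have $H_Q=H_T$ and $\eta_Q\le\eta_T$, is $O(\eta_T)$.*

*Proof.* Use coordinates in which $H_T=I$. The centers $z_Q$ lie in $z_T+N_T/2$, so $|\zeta_Q-\zeta_T|\lesssim\sqrt{\eta_T}$. Subgradients are monotone, so $|\zeta_Q-\zeta_{Q'}|\ge|z_Q-z_{Q'}|\gtrsim2^{-j}$ for distinct cells of level $j$.

Subtract from $W^\flat$ its tangent plane at $\zeta_T$, and multiply by a smooth cutoff at radius $O(\sqrt{\eta_T})$ that equals 1 on all the discs defining the $\beta_Q$. The resulting function $F$ has bounded Hessian, so $\|\nabla^2F\|_2^2\lesssim\eta_T$. What remains is a case of Dorronsoro's inequality, whose proof we include.

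Take a Littlewood–Paley decomposition $F=\sum_{i\in\mathbb Z}F_i$, where $F_i$ has frequencies of size about $2^i$. The numbers $a_i=4^i\|F_i\|_2$ satisfy $\sum_i a_i^2\lesssim\eta_T$. If $G$ has frequencies $O(2^i)$, then Sobolev's inequality on squares of side $2^{-\max(i,j)}$ gives

$$\sum_B\sup_B|G|^2\lesssim4^{\max(i,j)}\|G\|_2^2,$$

where $B$ ranges over the discs of level $j$.

On each such disc, approximate $F_i$ by its second-order Taylor polynomial if $i\le j$, and by zero if $i>j$. In the first case the error is $O(8^{-j}\sup_B|\nabla^3F_i|)$. Apply the last display to $\nabla^3F_i$ in the first case and to $F_i$ in the second. This gives

$$\Big(\sum_{Q\text{ of level }j}\eta_Q\beta_Q^2\Big)^{1/2}\lesssim\sum_i2^{-|i-j|}a_i.$$

Square, sum over $j$, and apply Young's inequality. □

### 3.3 Summing over frames

We use the following consequence of the Hardy–Littlewood maximal inequality.

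(∗) *Let a convex function be $O(1)$-Lipschitz on a convex region of diameter $O(1)$. Consider the points $z$ with $\Delta_z(w)\ge\lambda|w|^2$ for some nonzero axis-parallel $w$ such that $z\pm w$ lie in the region. These points have area $O(1/\lambda)$.*

Indeed, on each axis-parallel line the second derivative is a measure of mass $O(1)$, and its maximal function at such a point is at least $\lambda/2$.

**Lemma 3.4.** *The union of the cells with eigenvalues $(\kappa,\kappa')$ has area $O(\min(1/\kappa,\ 1/\kappa'^2))$.*

*Proof.* If $z$ lies in such a cell $Q$, then $N(z,\eta_Q)\subseteq4AE_Q$. Some diagonal entry of $H_Q$ is at least $\kappa/2$. The boundary point $w$ of $N(z,\eta_Q)$ on that axis has $\Delta_z(w)=\eta_Q\gtrsim\kappa|w|^2$. So (∗) gives the first bound.

For the second bound, put $d_Q=A\sqrt{\eta_Q/\kappa'}$, so that $N_Q$ lies in the disc of radius $d_Q$. By Vitali's covering lemma, it suffices to bound $\sum d_Q^2$ over a subfamily for which the discs of radius $12d_Q$ about the $z_Q$ are disjoint.

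Consider the convex set of $\eta_Q$-subgradients at $z_Q$, that is, the vectors $x$ with $W(z_Q+w)\ge W(z_Q)+x\cdot w-\eta_Q$ for all $w$. It lies within distance $O(1)$ of the origin. Its support function in direction $u$ is [19, §23]

$$\inf_{\delta>0}\frac{W(z_Q+\delta u)-W(z_Q)+\eta_Q}{\delta}.$$

For a unit vector $u$, after normalizing at $z_Q$, one of $W(z_Q\pm d_Qu)$ is at least $\eta_Q/2$. So the set has width at least $\eta_Q/(2d_Q)$ in every direction. A planar convex set has inradius at least a third of its width, so the set contains a disc of radius $\eta_Q/(6d_Q)$. If $\bar x_Q$ is the center of that disc, then

$$W(z_Q+w)\ge W(z_Q)+\bar x_Q\cdot w+\frac{\eta_Q}{12d_Q}|w|\qquad\text{whenever }|w|\ge12d_Q.$$

Apply this to two cells of the subfamily, each at the center of the other, and add. It follows that the discs of radius $\eta_Q/(12d_Q)\approx\kappa'd_Q$ about the points $\bar x_Q$ have disjoint interiors. They lie in a bounded region, so $\sum(\kappa'd_Q)^2\lesssim1$. □

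**Theorem 3.1.** *Uniformly in $W\in\mathcal W$ and $K$, the cells of all levels satisfy*

$$\sum_Q\eta_Q\,\beta_Q^2\,\kappa_Q^{1/5}\lesssim1.$$

*Proof.* Fix $(\kappa,\kappa')$ and consider only cells with these eigenvalues. Scan them in order of decreasing $\eta_Q$, and greedily select disjoint cells, called *roots*. Assign every cell $Q$ to a root $T$ that meets it and has $\eta_T\ge\eta_Q$. Then $Q\subseteq33T$. By Lemma 3.4,

$$\sum_{\text{roots }T}\eta_T\lesssim\sqrt{\kappa\kappa'}\,(1/\kappa)^{3/4}(1/\kappa'^2)^{1/4}=\kappa^{-1/4}.\tag{3.2}$$

Fix a root $T$ and a frame $H$ whose orientation is $k$ steps from that of $H_T$, counted the shorter way around. Among the cells assigned to $T$ that have frame $H$, greedily select disjoint *leaders* in the same way. By Lemma 3.3, the sum of $\eta_Q\beta_Q^2$ over these cells is at most a constant times the sum of $\eta_Q$ over the leaders. We claim that

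$$\sum_{\text{leaders }Q}\eta_Q\lesssim\frac{\eta_T}{1+k^2}.\tag{3.3}$$

Since $\det H=\det H_T$, it suffices to show that the leaders fill an $O(1/(1+k^2))$ fraction of $33T$. This is trivial for bounded $k$.

For large $k$, normalize at $z_T$, divide $W$ by $\eta_T$, and map $E_T$ to the unit disc. Now $W$ is $O(1)$-Lipschitz on $z_T+N_T/2$, and $H$ has become $H_T^{-1/2}HH_T^{-1/2}$. Testing on the long axis of $E_T$ shows that this matrix has an eigenvalue of at least

$$(\kappa/\kappa')\sin^2\big(k\pi\sqrt{\kappa'/\kappa}\big)\gtrsim k^2.$$

As in Lemma 3.4, every point $z$ of a leader $Q$ then has an axis-parallel $w$ with $\Delta_z(w)=\eta_Q/\eta_T\gtrsim k^2|w|^2$. In particular $|w|\lesssim1/k$, so $z\pm w\in z_T+N_T/2$. Now (∗) proves (3.3).

At most two frames correspond to each $k$. So (3.2) and (3.3) give $\sum\eta_Q\beta_Q^2\lesssim\kappa^{-1/4}$ for the fixed eigenvalues. There are $O(1+\log\kappa)$ choices of $\kappa'$, and the series $\sum_\kappa(1+\log\kappa)\kappa^{1/5-1/4}$ over powers of 4 converges. □

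## 4 Learning the Slope of a Convex Function

For $W\in\mathcal W$ let $f=\partial_eW$, and define

$$\omega(z,\eta)=\inf_{\delta>0}\frac{W(z+\delta e)-W(z)+\eta}{\delta}-f(z),$$

$$m_j(z)=\frac{\omega(z,\eta_j)^2}{\eta_j},\qquad\Gamma_W(z)=\sum_{j=0}^Km_j(z)^{9/10}.$$

Roughly, $\omega$ measures how much we may overestimate $f(z)$ when we know $W$ to within $\eta$. It depends on $W$ only in direction $+e$ from $z$, which is the direction of a discount. The function $\Gamma_W$ will act as a variance. The term $|z|^2$ in $W$ gives $m_j\ge4$, so $\Gamma_W\ge K+1$. Also $\omega(z,\eta)\le\omega(z,4\eta)\le4\omega(z,\eta)$.

We approximate $f$ near each cell by an affine function $\ell_Q$. If $Q$ is regular, let $\ell_Q=\partial_eq_Q$. If $Q$ is irregular, let $\ell_Q$ be the constant $\sup_{Q^*}f$. Put $\alpha_Q=\eta_Q\|e\|_Q$.

**Lemma 4.1.** *For $z\in Q^*$ we have $|\ell_Q(z)-f(z)|\lesssim\omega(z,\eta_Q)\lesssim\alpha_Q$. If $Q$ is regular, then also $\omega(z,\eta_Q)\gtrsim\alpha_Q$.*

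*Proof.* Write $\eta=\eta_Q$. Taking $\delta e$ on the boundary of $N(z,\eta)$ gives $\omega(z,\eta)\le2\eta/\delta\lesssim\alpha_Q$.

Suppose $Q$ is irregular. Let $z'\in Q^*$, so that $z'-z\in N(z,\eta)/2$. Normalize at $z$, and let $x$ be a subgradient at $z'$. Then $x\cdot(z'-z)\le W(2z'-z)-W(z')\le\eta$. Hence for all $\delta>0$,

$$W(z+\delta e)\ge W(z')+x\cdot(z+\delta e-z')\ge\delta\,x\cdot e-\eta.$$

This says that $f(z')\le f(z)+\omega(z,\eta)$. Therefore $0\le\ell_Q-f(z)\le\omega(z,\eta)$.

Suppose $Q$ is regular. Subtract a supporting affine function at $z_Q$ from both $W$ and $q_Q$. Both are then $O(\eta)$ on $z_Q+N_Q/2$, so both have derivative $O(\alpha_Q)$ in direction $e$ on $Q^*$. Thus $|\ell_Q(z)-f(z)|\lesssim\alpha_Q$.

It remains to bound $\omega$ from below. Let $\delta_0=1/(4\|e\|_Q)$. For $\delta\le\delta_0$, the expression defining $\omega$ is at least $\eta/\delta_0=4\alpha_Q$. For $\delta\ge\delta_0$, convexity and Lemma 3.2 show that it is at least

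$$\frac{W(z+\delta_0e)-2W(z+\delta_0e/2)+W(z)}{\delta_0}\ge\Big(\frac{c_0}{64}-4\beta_0\Big)\frac\eta{\delta_0}\gtrsim\alpha_Q.\qquad\square$$

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. A sequence is *predictable* if its $t$th term depends only on $\sigma_1,\dots,\sigma_{t-1}$. The next lemma is a self-normalized moment bound of a standard kind.

**Lemma 4.2.** *Let $\chi_t\in\{0,1\}$ and vectors $\phi_t$ in a Hilbert space be predictable, with $\|\phi_t\|\le\chi_t$. Put $Z=\sum_t\sigma_t\phi_t$, $\nu=\sum_t\chi_t$, and $\Psi=\|Z\|^{40}/\nu^{19}$, with $0/0=0$. Then $\mathbf E\Psi\lesssim\mathbf E\nu$.*

*Proof.* Follow $Z$, $\nu$ and $\Psi$ over time. They change only when $\chi_t=1$, and the first such step leaves $\Psi\le1$. In a later such step, the terms that are odd in $\sigma_t$ cancel, so the expected increase of $\|Z\|^{40}$ is $O(\|Z\|^{38}+1)$. Also $\nu^{-19}-(\nu+1)^{-19}\ge(\nu+1)^{-20}$. With $u=\|Z\|^2/(\nu+1)$, the expected increase of $\Psi$ is therefore at most $-u^{20}+O(u^{19}+1)$. This is bounded above by a constant. □

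**Theorem 4.1.** *Each $W\in\mathcal W$ has a function $\tilde f_W$ on $\Omega$, with $|\tilde f_W-\partial_eW|\lesssim\omega(\cdot,\eta_K)$, such that the following holds. Let $z_1,\dots,z_n$ be a predictable sequence in $\Omega\cup\{\perp\}$, where all functions are taken to vanish at $\perp$. Then for every $\theta>0$,*

$$\mathbf E\sup_{W\in\mathcal W}\sum_t\big(\sigma_t\tilde f_W(z_t)-\theta\,\Gamma_W(z_t)\big)\lesssim\frac1\theta.$$

*Proof.* We split $\tilde f_W$ into one smooth piece per cell. Each piece lives on a window taken from a collection that does not depend on $W$.

*Windows.* For each frame $H$ and level $j$, let $E=\{w:w^\top Hw\le\eta_j\}$. Cover the plane by a lattice of translates of $30A\rho E$ with bounded density. The *windows* of type $(H,j)$ are these translates, dilated by 2 about their centers. Each point lies in $O(1)$ windows of each type.

Every cell $Q$ has a window $D_Q$, of its own frame and level, with $30Q\subseteq D_Q\subseteq90A^2Q$. By comparing areas, each window serves $O(1)$ cells. Call a cell $P$ of the preceding level a *parent* of $Q$ if $30P$ meets $30Q$. In that case $D_Q\subseteq2000A^2P$. We now fix $\rho=1/(32000A^2)$, so that $D_Q\subseteq Q^*\cap P^*$.

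Map each window $D$ affinely to the unit disc, and give functions on $D$ the Sobolev $H^2$ norm in these coordinates. Scale the norm so that point evaluations have norm at most 1. Let $\phi_D(z)$ represent evaluation at $z$ if $z\in D$, and let it be zero otherwise. Define $Z_D$, $\nu_D$ and $\Psi_D$ as in Lemma 4.2, from $\phi_D(z_t)$ and $\chi_t=\mathbf 1[z_t\in D]$.

*Pieces.* Choose smooth functions $\psi_Q$ with values in $[0,1]$, equal to 1 on $17Q$ and supported in $30Q$, by transporting one fixed bump function with the John ellipse of $N_Q$. Order the cells of each level, and set $\varphi_Q=\psi_Q\prod_{Q'<Q}(1-\psi_{Q'})$, as in [16, §1.4]. On each level these functions sum to 1 on $\Omega$. If $P$ is a parent of $Q$, then $\varphi_Q$ and $\varphi_P$ have bounded derivatives up to order two in the coordinates of $D_Q$.

Let $\tilde f_W=\sum_{Q\text{ of level }K}\varphi_Q\ell_Q$. Lemma 4.1 gives the required approximation. On $\Omega$, telescoping over the levels gives $\tilde f_W=\sum_Qg_Q$, where $g_Q=\varphi_Q\ell_Q$ on level 0 and

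$$g_Q=\varphi_Q\sum_{\text{parents }P}\varphi_P\,(\ell_Q-\ell_P)$$

on the other levels.

Put $\omega_Q=\inf_{z\in D_Q}\omega(z,\eta_Q)$. Let $\tilde\beta_Q$ be the largest $\beta$ among $Q$ and its parents, with $\tilde\beta_Q=1$ on level 0. We claim that

$$\|g_Q\|\lesssim\tilde\beta_Q\,\omega_Q.\tag{4.1}$$

On level 0 there are $O(1)$ cells, with $\kappa_Q\approx1$ and $\|g_Q\|\lesssim1\lesssim\omega_Q$. On the other levels it suffices to bound each affine function $\ell_Q-\ell_P$ on $D_Q$. There are three cases, all using Lemma 4.1.

* If both cells are regular, then $|q_Q-q_P|\lesssim\tilde\beta_Q\eta_Q$ on $D_Q$. Hence $|\ell_Q-\ell_P|\lesssim\tilde\beta_Q\alpha_Q\approx\tilde\beta_Q\omega_Q$ there.
* If exactly one is regular, then $\tilde\beta_Q=1$ and $|\ell_Q-\ell_P|\lesssim\alpha_Q\approx\omega_Q$.
* If neither is regular, then $\tilde\beta_Q=1$ and $\ell_Q-\ell_P$ is a constant. It is $O(\omega(z,\eta_Q))$ for every $z\in D_Q$, so it is $O(\omega_Q)$.

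*Summation.* Let $\lambda_Q=(\omega_Q^2/\eta_Q)^{9/10}$. Since $\omega_Q^2/\eta_Q\lesssim\eta_Q\|e\|_Q^2\lesssim\kappa_Q$, we have $\lambda_Q\lesssim\kappa_Q$. For the same reason, (4.1) gives $\|g_Q\|^2/\lambda_Q\lesssim\eta_Q\tilde\beta_Q^2\kappa_Q^{1/10}$.

Write $D=D_Q$ and $L=\kappa_Q^{1/10}$. The inequality $u\le1+u^{20}$ gives $\|Z_D\|^2/L\le\nu_D+\Psi_D/\kappa_Q^2$. Therefore

$$\sum_t\sigma_tg_Q(z_t)=\langle g_Q,Z_D\rangle\le\frac{L\|g_Q\|^2}{\theta\lambda_Q}+\frac{\theta\lambda_Q\|Z_D\|^2}{L}\lesssim\frac{\eta_Q\tilde\beta_Q^2\kappa_Q^{1/5}}\theta+\theta\lambda_Q\nu_D+\frac{\theta\,\Psi_D}{\kappa_Q}.$$

We sum each of the three terms over $Q$.

The first terms total $O(1/\theta)$ by Theorem 3.1. Here we use that a cell is a parent of $O(1)$ cells, all with comparable $\eta$ and $\kappa$.

The second terms total $O(\theta\sum_t\Gamma_W(z_t))$. Indeed, a point $z$ lies in $O(1)$ of the sets $D_Q$ of level $j$, and each of them has $\lambda_Q\le m_j(z)^{9/10}$.

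The third terms total $O(\theta\sum_D\Psi_D/\kappa_D)$, where $\kappa_D$ is the top eigenvalue of the frame of $D$. This sum runs over all windows, so it does not depend on $W$. The sum of $1/\kappa$ over all frames is finite. So by Lemma 4.2, the expectation is

$$O\big(\theta(K+1)\,\mathbf E\,\#\{t:z_t\ne\perp\}\big).$$

For every $W$ we have $(K+1)\#\{t:z_t\ne\perp\}\le\sum_t\Gamma_W(z_t)$. This proves the theorem with $C\theta\,\Gamma_W$ in place of $\theta\,\Gamma_W$, for an absolute constant $C$. Rescaling $\theta$ finishes the proof. □

## 5 An Optimal Online Auction

We now show that a small random discount pays for the penalty $\Gamma_W$. Fix $K\ge4$ and put $a=2^{-K}$.

Given a menu $M$, delete its options with price above 2. No bidder with $\|v\|_1\le1$ picks these under a discount of at most $\frac12$. Write $U=U_M$ and $p=p_M$ for the remaining menu, so that $U$ is 3-Lipschitz and $0\le p\le2$. Let $\xi$ be an exponential random variable of mean 1, and define

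$$W(z)=\mathbf E\,U\big(z+a(K-\xi)e\big)+|z|^2,\qquad\bar p(z)=\mathbf E\,p\big(z+a(K-\xi)e\big).$$

Then $W\in\mathcal W$ and $\partial_eW=\bar p+2z_2$. The function $p$ is nondecreasing in direction $e$, and $\Pr[\xi>K]\le a$. Together with differentiation of the exponential kernel, this gives

$$p(z)-2a\le\bar p(z)\le p(z+Kae),\qquad\partial_e\bar p(z)=\frac{p(z+Kae)-\bar p(z)}a,\tag{5.1}$$

where the last identity holds almost everywhere on each line in direction $e$. For $k=2,\dots,K$ put

$$Y_k(z)=p\big(z+(Ka+2^{-k})e\big)-\bar p(z)\ge0,\qquad\Lambda(z)=K+\sum_{k=2}^K2^kY_k(z).$$

**Lemma 5.1.** $\Gamma_W\lesssim\Lambda$.

*Proof.* Fix $z$ and let $Y(\delta)=\bar p(z+\delta e)-\bar p(z)$. By (5.1), $Y(\delta)\le Y_k$ for $\delta\le2^{-k}$, and $Y(\delta)/\delta\le2^KY_K$ for $\delta\le a$.

The levels with $m_j\le64$ contribute $O(K)$. For any other level, put $\delta_j=2\eta_j/\omega(z,\eta_j)$. Then $m_j=4\eta_j/\delta_j^2$, so $\delta_j<1/4$. Using $\delta_j$ in the definition of $\omega$ gives $\omega(z,\eta_j)/2\le Y(\delta_j)+2\delta_j$. This rearranges to $m_j/4\le Y(\delta_j)/\delta_j+2$, and hence $m_j\le8Y(\delta_j)/\delta_j$.

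Group these levels by the integer $k\ge2$ with $2^{-k-1}<\delta_j\le2^{-k}$. Within a group $m_j\approx4^{k-j}$, so the group contributes at most a constant times its largest term. For $k\le K$ this is $O(2^kY_k)$. For $k>K$ we have $4^{k-K}\lesssim m_j\lesssim2^KY_K$. Hence $m_j^{9/10}\lesssim4^{-(k-K)/10}\,2^KY_K$, and these bounds sum over $k>K$ to $O(2^KY_K)$. □

Let $\delta$ be the random discount that equals $Ka+2^{-k}$ with probability $a2^{k-1}$ for $k=2,\dots,K$, and equals $Ka$ otherwise. Then $\delta\le\frac12$ and $\mathbf E\delta\le2Ka$. By (5.1),

$$\bar p(z)+\frac a2\Lambda(z)\le\mathbf E_\delta\,p(z+\delta e)+Ka.\tag{5.2}$$

**Lemma 5.2.** *Let $\chi(v)$ be the indicator of $\frac12<\|v\|_1\le1$. Let $G_M(v)=\chi(v)\big(\mathbf E_\delta\,\pi_M(v,\delta)+CKa\big)$, for a large absolute constant $C$. Then for every prior,*

$$\mathbf E\sup_M\sum_t\Big(2\chi(v_t)r_M(v_t)-G_M(v_t)-\mathbf E_tG_M(v_t)\Big)\lesssim\frac1a.$$

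*Proof.* Let $z_t=z(v_t)$ if $\chi(v_t)=1$, and let $z_t=\perp$ otherwise. For a fixed function $g$, abbreviate

$$S^\pm(g)=\sum_t\big(g(z_t)\pm\mathbf E_tg(z_t)\big).$$

We first show that

$$\mathbf E\sup_W\big(S^-(\tilde f_W)-\theta S^+(\Gamma_W)\big)\lesssim1/\theta.\tag{5.3}$$

Draw $z_t'$ independently from the law of $z_t$ given the earlier bids. By Jensen's inequality, the left side is at most $\mathbf E\sup_W\sum_tX_W(z_t,z'_t)$, where

$$X_W(z,z')=\tilde f_W(z)-\tilde f_W(z')-\theta\Gamma_W(z)-\theta\Gamma_W(z').$$

Given the past, the pair $(z_t,z_t')$ is exchangeable. By backward induction on $t$, the expectation is at most the value of the game in which an adversary picks each pair and a fair sign then decides its order. In that game the pairs are predictable. Splitting the supremum in two and applying Theorem 4.1 to each half gives (5.3).

Now let $W$ be the function built from $M$. By Lemma 5.1,

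$$|\tilde f_W-\partial_eW|\lesssim\omega(\cdot,\eta_K)=a\sqrt{m_K}\lesssim a\Lambda^{5/9}.$$

If $\theta$ is a small enough constant multiple of $a$, it follows that

$$\theta\Gamma_W+|\tilde f_W-\partial_eW|\le\tfrac a2\Lambda+O(a).$$

The difference $\partial_eW-\bar p=2z_2$ does not depend on $M$, and its $S^-$ has mean zero. So (5.3) yields

$$\mathbf E\sup_M\Big(S^-(\bar p)-S^+\big(\tfrac a2\Lambda+O(a)\big)\Big)\lesssim\frac1a,$$

where every function, including the $O(a)$ term, vanishes at $\perp$. Finally, write $S^-(\bar p)=2\sum_t\bar p(z_t)-S^+(\bar p)$, and apply (5.1), (5.2) and (2.1). □

Bidders outside the range $\frac12<\|v\|_1\le1$ play no role in this proof, so the lemma holds whatever their bids are.

**Theorem 5.1.** *For every $\epsilon\in(0,\frac12]$, there is an online auction for two goods that earns at least $(1-\epsilon)\mathrm{OPT}-O(\frac1\epsilon\log\frac1\epsilon)$ on every input with $h\le1$.*

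*Proof.* Fix a prior. For $i\ge0$, let *class $i$* consist of the bids with $2^{-i-1}<\|v\|_1\le2^{-i}$. Let $K_i\ge4$ be the least integer for which $a_i=2^{-K_i}$ satisfies $K_ia_i\le c\epsilon/(i+1)^2$, where $c$ is a small constant. Then $1/a_i\lesssim(i+1)^3\frac1\epsilon\log\frac1\epsilon$.

Let $\delta_i$ be the random discount for $K_i$, and let $\delta^*=\sup_i\delta_i$. Then $\delta^*\le\frac12$ and $\mathbf E\delta^*\le2\sum_iK_ia_i$. Put $G^*_M(0)=0$, and for $v$ in class $i$ put

$$G^*_M(v)=\mathbf E\,\pi_M(v,\delta^*)+CK_ia_i2^{-i}.$$

Apply Lemma 5.2 to each class, with bids and prices scaled by $2^i$, and add the results. Since $\pi_M$ is nondecreasing in the discount,

$$\mathbf E\sup_M\sum_t\Big(2r_M(v_t)-G^*_M(v_t)-\mathbf E_tG^*_M(v_t)\Big)\lesssim\sum_i\frac{2^{-i}}{a_i}\lesssim\frac1\epsilon\log\frac1\epsilon.\tag{5.4}$$

The function $G^*_M$ is bounded above by a nonnegative combination of payment rules of menus. Its first term comes from the menus $(1-\delta^*)M$, with total weight $\mathbf E[1/(1-\delta^*)]\le1+2\mathbf E\delta^*$. Its second term is covered by offering the bundle at price $2^{-i-1}$ with weight $2CK_ia_i$, for each $i$. For small $c$ the weights total at most $1+\epsilon/2$.

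Hence $\sum_tG^*_M(v_t)\le(1+\epsilon/2)\mathrm{OPT}$ and $\mathbf E_tG^*_M(v_t)\le(1+\epsilon/2)R_t$ for every $M$. Now (5.4) gives

$$(1-\epsilon/2)\,\mathbf E\,\mathrm{OPT}\le(1+\epsilon/2)\,\mathbf E\sum_tR_t+O\Big(\frac1\epsilon\log\frac1\epsilon\Big).$$

Lemma 2.1 completes the proof. □

## 6 Doing Without a Bound on the Bids

The loss in Theorem 5.1 does not depend on the number of bidders, so restarting the auction is cheap.

**Theorem 6.1.** *For every $\epsilon\in(0,\frac12]$, there is an online auction for two goods, depending only on $\epsilon$, that earns at least*

$$(1-\epsilon)\mathrm{OPT}-O\Big(\frac h\epsilon\log\frac1\epsilon\Big)$$

*on every input.*

*Proof.* Maintain a bound $\bar h$, initially 0, and offer any menu until the first nonzero bid. Whenever a bid has $\|v_t\|_1>\bar h$, raise $\bar h$ to the least integer power of two that is at least $\|v_t\|_1$. Then start a fresh copy of the auction of Theorem 5.1, scaled by $\bar h$, on the following bidders.

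The successive values of $\bar h$ sum to at most $4h$. So the bidders who cause restarts contribute at most $4h$ to OPT. The rest of OPT is at most the sum of the optimal profits of the phases. The additive losses of the phases sum to $O(\frac h\epsilon\log\frac1\epsilon)$. □

The same proof covers unit-demand bidders. Restrict all menus to $x_1+x_2\le1$, and in Theorem 5.1 replace the bundle price by a price of $2^{-i-2}$ on each good, with twice the weight.

## 7 A Matching Lower Bound

In an *offline* auction, each bidder's menu may depend on all the other bids. We give a distribution for which many menus are optimal, and then use the sample to choose among them at every scale.

**Theorem 7.1.** *Suppose an online or offline auction for two goods has expected profit at least $(1-\epsilon)\mathrm{OPT}-\gamma h$ whenever all bids satisfy $1\le\|v_t\|_1\le5$. If $\epsilon$ is sufficiently small, then $\gamma\gtrsim\frac1\epsilon\log\frac1\epsilon$.*

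*Proof.* Draw $n$ independent uniform points $(y_t,s_t)\in[0,1]^2$, and let $v_t=(y_t,1-y_t)/\max(s_t,\frac15)$.¹ In this proof we write $U_M$ as a function of $(y,s)$. Given $y$, the expected payment under any menu is

$$U_M(y,\tfrac15)-U_M(y,1)+\tfrac15p=x\cdot(y,1-y)-U_M(y,1)\le1,\tag{7.1}$$

where $(x,p)$ is the option chosen at $s=\frac15$. A bidder's menu is independent of her bid, so every auction has expected profit at most $n$. We will show that

$$\mathbf E\,\mathrm{OPT}\ge n+c\sqrt{n\log n}\tag{7.2}$$

for a constant $c>0$ and all large $n$.

*The menus.* Let $w$ be a smooth function supported inside the square $G=[\frac13,\frac23]^2$, whose Hessian has Frobenius norm at most 2. For a small constant $c_1>0$, the function

$$F_w(y,s)=\tfrac12-\tfrac23s+c_1\big(y^2+s^2+w(y,s)\big)$$

is convex. Its tangent planes over $[0,1]^2$ have the form $x_1y+x_2(1-y)-ps$, with $(x_1,x_2,p)$ within $O(c_1)$ of $(\frac12,\frac12,\frac23)$. So they are valid options.

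Let $M_w$ consist of these options, the option $(0,0)$, and the bundle at price $\frac83$. Then $U_{M_w}=\max(0,\,1-\frac83s,\,F_w)$ on $[0,1]^2$. The first term is strictly largest at $s=1$, the second at $s=\frac15$, and the third on $G$. So (7.1) is an equality for $M_0$, and the payment under $M_w$ exceeds the payment under $M_0$ by $-c_1\partial_sw$. It remains to choose $w$ from the sample so that $\mathbf E\sum_t-\partial_sw(y_t,s_t)\gtrsim\sqrt{n\log n}$.

*Choosing $w$.* At level $j$, divide $G$ into $4^j$ squares of side $d_j=2^{-j}/3$. We use the $J\approx\log n$ levels $j\ge0$ with $nd_j^2\ge1$, and we put $\tau=1/(8\sqrt J)$.

Fix a smooth $\psi\ge0$ that is supported inside the unit square, is positive at its center, and has second and third derivatives of norm at most 1. For a square $I$ of level $j$, let $\psi_I$ be $d_j^2$ times the copy of $\psi$ on $I$. Let $X_I$ be the number of sample points in the half of $I$ with larger $s$, minus the number in the other half. Let $\sigma_I$ be the sign of $X_I$, with ties broken by a fair coin.

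Start with $w_0=0$. Call a square $I$ of level $j$ *active* if $\|\nabla^2w_j\|\le1$ throughout $I$, and set

$$w_{j+1}=w_j+\tau\sum_{\text{active }I\text{ of level }j}\sigma_I\psi_I.$$

The final function $w=w_J$ has Hessian norm at most $1+\tau\le2$.

*The gain.* Condition on the level-$j$ square, if any, that contains each point, and on the earlier coins. This determines $w_j$, and each $\sigma_I$ of level $j$ is still a fair sign. So at any fixed point, $\nabla^2w_j$ is a martingale with second moment at most $J\tau^2=1/64$.

On a square of level $j$, $\nabla^2w_j$ differs from its value at the center by at most $\sum_{i<j}\tau d_j/d_i\le\frac12$. By Chebyshev's inequality, each square is therefore inactive with probability at most $1/16$.

Put $\mu=nd_j^2\ge1$. Then $\mathbf EX_I^2=\mu$ and $\mathbf EX_I^4\le4\mu^2$, so Hölder's inequality gives $\mathbf E|X_I|\ge\sqrt\mu/2$. By Cauchy–Schwarz, $\mathbf E\big[|X_I|\,\mathbf 1[I\text{ active}]\big]\ge\sqrt\mu/4$.

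The averages of $-\partial_s\psi_I$ over the two halves of $I$ are $\pm c_2d_j$, for a constant $c_2>0$, with the plus sign on the half with larger $s$. Given their halves, the points are uniform in them. So $I$ contributes at least $\tau c_2d_j^2\sqrt n/4$ in expectation. Summing over squares and levels gives $\tau c_2J\sqrt n/36\gtrsim\sqrt{n\log n}$, which proves (7.2).

The assumed guarantee now implies $5\gamma\ge\frac c2\sqrt{n\log n}-\epsilon n$. Take $n$ to be a small constant multiple of $\epsilon^{-2}\log\frac1\epsilon$. □

¹ No measurability assumption on the auction is needed. Adding two incentive inequalities shows that $\pi_M(v',\delta)\ge r_M(v)-\|v-v'\|_1/\delta$. So for fixed $n$, rounding the bids to a fine finite grid changes both expectation bounds arbitrarily little.

**Corollary 7.1.** *For $n$ bidders with values in $[0,1]^2$, the minimax regret of online auctions against the best menu is $\Theta(\sqrt{n\log n})$.*

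*Proof.* For the upper bound, use Theorem 6.1 with $\epsilon\approx\sqrt{(\log n)/n}$ and $\mathrm{OPT}\le2n$. For the lower bound, divide the bids in (7.2) by 5. □

## 8 Conclusions and Open Problems

The additive loss $O(\frac h\epsilon\log\frac1\epsilon)$ that Blum and Hartline obtained against a single price also suffices against every menu for two goods, and for two goods it cannot be improved. The upper bound rests on two facts: a convex function is nearly quadratic on most of its cells, and a small random discount pays for the variance at its creases. Three questions remain.

1. The auction of [7] is simple and fast, while ours is only shown to exist. Can the optimal loss for two goods be achieved in time polynomial in $1/\epsilon$ per bidder?
2. Does the minimax regret, divided by $\sqrt{n\log n}$, converge? If so, to what constant?
3. The lower bound uses menus whose size grows with $n$. What is the optimal additive loss against menus with at most $k$ options, as a function of $k$ and $\epsilon$?
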